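# Delays and Zeros Determine the Regret of Non-Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strongly convex costs, a known linear system can be controlled with polylogarithmic regret against adversarial disturbances, provided the map from inputs to the penalized signal is invertible (Simchowitz, 2020). We determine the optimal regret of each individual system, without this assumption. Against $N$ arbitrary policies it is $\frac{L^2}{\alpha}\tau\log N$, where the *effective delay* $\tau$ is computed from the inner factor of the system. The bounds match up to a factor depending only on the state dimension, and up to a universal constant for right-invertible systems.

Attaining this rate may require large inputs, and we find the exact tradeoff. Suppose the learner's inputs may be $B>1$ times as large as those of the policies. For fixed $N$, the minimax regret is then $\Theta\big(1+\max_k (T^{k-1}/B)^{1/(2k^2-1)}\big)$, where $k$ ranges over the orders of the zeros on the unit circle. Thus simple zeros are harmless, while a double zero forces regret $T^{1/7}$ on every controller with bounded inputs. We also show that fast rates hold around every dynamic stabilizing controller, which Simchowitz left open.

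## 1 Introduction

A controller that learns online keeps paying for a mistake after correcting it, because the plant continues to respond to old inputs. Non-stochastic control (Agarwal et al., 2019a) measures this price by regret under adversarial disturbances and costs. Simchowitz (2020) showed that, for strongly convex costs, regret is $\mathrm{poly}(\log T)$ for a known plant and $\widetilde O(\sqrt T)$ for an unknown one, as it is under stochastic noise.

That result does not say which plants are hard. Its constants are powers of stability parameters, with no matching lower bound. It also requires *convolution invertibility*: every input must have a proportionate effect on the penalized signal. This condition can fail when the cost penalizes only a tracking error, or when the nominal controller has an internal state. We ask which properties of a linear system actually govern the regret.

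**Our Setting.** Fix a known, nonzero, real rational matrix $G(z)=\sum_{i\ge0}G_iz^i$ with no poles in $|z|\le1$. The variable $z$ stands for the unit delay, and $n$ is the state dimension of a minimal realization. An instance is an infinite sequence of costs $\ell_t$, offsets $v_t$, and inputs $u^\pi_t$ proposed by $N\ge2$ policies.

In round $t$ the learner sees $(u_t^\pi)_\pi$, chooses $u_t$, and then sees $(\ell_t,v_t)$. The outputs and the regret are

$$y=v+Gu,\qquad y^\pi=v+Gu^\pi,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\ell_t(y_t)-\min_\pi\sum_{t=1}^T\ell_t(y^\pi_t).$$

This is the affine-memory model of Simchowitz (2020), with arbitrary policies in place of linear ones. Section 3 reduces the control of unstable, partially observed plants to it.

**Assumption 1.** Each $\ell_t$ is differentiable and $\alpha$-strongly convex, with $|\nabla\ell_t(y)|\le L\max\{1,|y|\}$ and $L\ge2\alpha$. For all $\pi$ and all $t\ge1$, we have $|u^\pi_t|\le1$ and $|y^\pi_t|\le1$.

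Let $\mathcal R_T(N,B)$ be the minimax regret over learners with $|u_t|\le B$. By convexity, a randomized learner does no better than its mean. We therefore consider deterministic learners, whose guarantees also hold against adaptive adversaries.

### 1.1 Our Contributions

Our first result shows that learning to control $G$ is as hard as learning with a certain feedback delay $\tau$.

**Theorem 2.1 (informal).** *For every system and all long horizons, the minimax regret is $\frac{L^2}{\alpha}\tau\log N$. The gap between the upper and lower bounds is at most polynomial in $n$, and also at most polylogarithmic in the mixing time.*

For a scalar system the constants are universal, and the formula is explicit. If $z_1,z_2,\dots$ are the zeros of $G$ in $|z|<1$, with multiplicity, then

$$\text{minimax regret}\ \asymp\ \frac{L^2}{\alpha}\Big(1+\max_{|z|=1}\sum_i\frac{1-|z_i|^2}{|z-z_i|^2}\Big)\log N. \tag{1.1}$$

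Only delays and non-minimum-phase zeros appear. The poles do not, however slow they are.

Our second result settles what happens when invertibility fails and the inputs must stay bounded.

**Theorem 2.3 (informal).** *Fix $B>1$ and $N$. If every zero of $G$ on the unit circle has order one, the minimax regret is bounded in $T$. Otherwise it is $\Theta(T^{(k-1)/(2k^2-1)})$, where $k$ is the smallest order exceeding one.*

The possible exponents are therefore $0,\frac17,\frac2{17},\frac3{31},\dots$. The full theorem covers systems with any number of inputs and outputs, and is tight jointly in $T$, $N$ and $B$. Finally, Proposition 3.2 answers the open question of Simchowitz (2020) about dynamic stabilizing controllers.

**Technical Contributions.** We do not bound the movement of the learner's iterates. We study the costate $G^*g$, where $g$ is the sequence of cost gradients. For Theorem 2.1 we split the costate by time scale, run one learner per scale, and combine the learners through a geometric median. For Theorem 2.3 we bound the variance of the costate by the size of its predictable part, from which a learner with spare actuator range can profit.

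### 1.2 Prior Work

Agarwal et al. (2019b) and Simchowitz et al. (2020) obtain fast rates from a stochastic component in the noise. Foster and Simchowitz (2020) allow adversarial noise with fixed quadratic costs, using Riccati coordinates and delayed online learning. Our use of the inner factor extends their change of variables. Simchowitz (2020) handles changing costs under convolution invertibility, an assumption that later work retains (Sun and Lu, 2024).

The closest recent result is due to Xu (2026). He obtains $O(\log N)$ regret against general policies when the cost is strongly convex in both state and input. For Lipschitz costs, he also shows that control is equivalent to learning with switching costs, up to a system-dependent factor. We determine the system dependence of the fast rate and allow costs with no curvature in the input.

For Lipschitz costs, sharp dependence on memory is known in the worst case over a class of problems (Kumar et al., 2023) and for a scalar storage model (Asgari, 2026). Hankel norms also govern regret against a clairvoyant controller (Sabag et al., 2021). Formula (1.1) is a learning analogue of the classical limitations caused by non-minimum-phase zeros (Freudenberg and Looze, 1985).

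We borrow interleaving for delayed feedback (Weinberger and Ordentlich, 2002), the Prod update (Cesa-Bianchi et al., 2007), and sleeping experts (Freund et al., 1997). We also use minimax duality (Abernethy et al., 2009; Bubeck et al., 2015) and entropy bounds on posterior movement (Russo and Van Roy, 2016).

### 1.3 Organization and Notation

Section 2 states the results, and Section 3 applies them to control. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds.

Signals are indexed by $\mathbb Z$, and those of the game vanish for $t\le0$. We write $\|f\|_p$ for the $\ell_p$ norm of the Euclidean norms $|f_t|$, and $\langle f,g\rangle=\mathrm{Re}\sum_tf_t^{\mathsf H}g_t$. The operator $P_I$ restricts a signal to the times in $I$.

A filter $F=\sum_{i\ge0}F_iz^i$ acts by $(Ff)_t=\sum_iF_if_{t-i}$. Its adjoint is $(F^*f)_t=\sum_iF_i^{\mathsf H}f_{t+i}$, and $\|F\|_1=\sum_i\|F_i\|_{\rm op}$. It is *stable* if it is rational with no poles in $|z|\le1$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise.

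## 2 Optimal Rates for Learning with Affine Memory

### 2.1 The Effective Delay

We use the inner–outer factorization (Vidyasagar, 1985). It gives $G=\Theta W$ with real stable factors, where $\Theta(z)^{\mathsf H}\Theta(z)=I$ on $|z|=1$ and $W(z)$ has full row rank on $|z|<1$. Thus $\Theta$ is an isometry of $\ell_2$, and $W$ has dense range.

By its Smith form, $W$ has a causal rational right inverse $W^{\rm R}$ whose coefficients grow at most polynomially. This inverse is stable if $G$ has constant rank on the unit circle.

**Definition 2.1.** For $s\ge0$, let $\mu(s)=\|P_{\ge s}\Theta P_{\le0}\|_{\ell_2\to\ell_2}$. The *effective delay* of $G$ is

$$\tau=\max_{s\ge0}\,(s+1)\,\mu(s)^2.$$

Let $t_{\rm mix}$ be the least $t\ge1$ such that $\mu(s)\le e^{1-s/t}$ for all $s$, and put $J=\log(e+t_{\rm mix}/\tau)$.

The function $\mu$ is nonincreasing and $\mu(0)=1$, so $\tau\ge1$. The number $\mu(s)^2$ is the largest fraction of the energy of past decisions that remains after $s$ rounds of optimal correction. Three examples:

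- A delay $G=z^D$ has $\tau=D+1$.
- A slow pole $G=1/(1-\rho z)$ has $\tau=1$.
- A weak echo $G=(\sqrt{1-\epsilon^2},\ \epsilon z^D)^\top$ has $\tau=\max\{1,\epsilon^2(D+1)\}$.

### 2.2 The Algorithm

Put $a^\pi=Wu^\pi$ and $\bar L=3L\|\Theta\|_1^2$. For $j\ge0$, let $\mathcal I_j=\{i:2^j\le i+1<2^{j+1}\}$ and

$$b_j=\bar L\sum_{i\in\mathcal I_j}\|\Theta_i\|_{\rm op},\qquad \beta_j=2^{(j+1)/2}b_j,\qquad \beta=\sum_j\beta_j,\qquad \rho=6\beta/\alpha .$$

**Algorithm 1.** Use the levels $j$ with $2^j\le T$ and $b_j>0$. Level $j$ divides time into blocks of length $2^{j+1}$. It keeps one weight vector for odd blocks and one for even blocks, both initially uniform. A policy is *awake* at level $j$ if the sum of $|a_s-a_s^\pi|^2$ over the earlier rounds of the current block is at most $\rho^2$. In round $t$:

1. For each level with an awake policy, let $\bar a^j_t$ be the weighted mean of $a^\pi_t$ over its awake policies.
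2. Choose $a_t$ to minimize $\sum_jb_j|a-\bar a^j_t|$ over these levels. Let $m^j_t$ be subgradients of the summands at $a_t$ with $\sum_jm^j_t=0$. Set $m_t^j=0$ at the other levels. If no level has an awake policy, take $a_t=a^1_t$.
3. Play $u_t=(W^{\rm R}a)_t$ and record $g_t=\nabla\ell_t(y_t)$.

Let $\lambda^j_t=\sum_{i\in\mathcal I_j}\Theta_i^\top g_{t+i}$. Before the weights of a block $I$ are used again, multiply the weight of $\pi$ by $1+X^\pi_I/(6\beta_j\rho)$, where

$$X_I^\pi=\sum_{t\in I:\ \pi\text{ awake}}(\lambda^j_t-m^j_t)^\top(a_t-a^\pi_t).$$

The required gradients arrive by the end of the next block, so the algorithm is causal. Its running time is polynomial and is linear in $N$. Each round needs one geometric median of $O(\log T)$ points.

### 2.3 Guarantees

**Theorem 2.1.** *Let $R_\star=\frac{L^2}{\alpha}\tau\log N$.*

*(a) If $B_T\ge1$ and $\log B_T=o(T)$, then $\liminf_{T\to\infty}\mathcal R_T(N,B_T)\gtrsim R_\star$.*

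*(b) For every $T$, Algorithm 1 has regret $\lesssim(n+1)^6R_\star$.*

*(c) For every $T$, some learner has regret $\lesssim J^6R_\star$.*

*The inputs in (b) and (c) are bounded by a polynomial in $T$. They are bounded by a constant if $G$ has constant rank on the unit circle.*

**Proposition 2.2.** *If $G$ has full row rank as a rational matrix, then $J\lesssim1$ and $\tau\asymp1+\max_{|z|=1}\|\Theta'(z)\|_{\rm op}$.*

For scalar $G$, the factor $\Theta$ is the Blaschke product with zeros $z_i$. Formula (1.1) follows.

### 2.4 The Regret–Amplitude Tradeoff

Let $q$ be the least common denominator of the entries of $G$. Write the Smith form $qG=ESF$, where $E$ and $F$ are polynomial matrices with polynomial inverses and $S$ is rectangular diagonal. Let $\mathcal K$ be the set of multiplicities of the unit-circle roots of the nonzero entries $S_{ii}$. These are the *orders* of the zeros of $G$ on the unit circle. Convolution invertibility means that $G$ has full column rank and $\mathcal K=\emptyset$.

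**Theorem 2.3.** *Fix $\varepsilon\in(0,1]$. There are $c,C>0$, depending only on $G,L,\alpha,\varepsilon$, such that for all $N\ge2$, $T\ge C\log N$ and $B\ge1+\varepsilon$,*

$$c\,h_\star\log N\le\mathcal R_T(N,B)\le C\,h_\star\log N,$$

*where*

$$h_\star=\max\Big\{1,\ \max_{k\in\mathcal K}\Big(\frac{(T/\log N)^{k-1}}{B}\Big)^{1/(2k^2-1)}\Big\}.$$

For example, let $u_t$ be the position of a mass with limited travel, and fix $N$. Tracking with its velocity, $G=1-z$, has bounded regret. Tracking with its acceleration, $G=(1-z)^2$, has regret of order $1+(T/B)^{1/7}$. Bounded regret then requires travel proportional to $T$.

The following heuristic explains the exponent. Let two policies differ by a bump of width $h$ at the frequency of the zero. Their outputs differ by about $h^{-k}$, so the bump has energy $h^{1-2k}$. Midway through it, the adversary turns on a linear cost with a random sign, which separates the policies by $h^{1-k}$. After $h^{2k}$ repetitions, the better policy leads by about $h$.

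The adversary must also turn each cost off. If it takes $H$ rounds to do so, the learner can earn $BH^{1-k}$ in the meantime. The adversary therefore needs $H^{k-1}\approx Bh^{2k-1}$, and $T\approx h^{2k}H$ gives the rate. For $k=1$, no $H$ is long enough.

## 3 From Affine Memory to Online Control

Consider the plant $x_{t+1}=A_\star x_t+B_\star u_t+w_t$ with observations $o_t=C_\star x_t+e_t$. A learner who knows the matrices can subtract the effect of its own inputs from $o_t$. It can therefore simulate any causal policy. If the plant is stable and the cost depends on $o_t$ alone, both theorems apply directly to its transfer function.

### 3.1 Costs on Outputs and Inputs

Now let the plant be arbitrary, and let the cost depend on $y_t=(o_t,u_t)$, as in Simchowitz (2020). Take a minimal realization $(A_\star,B_\star,C_\star)$ of the map from $u$ to $o$. Let $P_\star$ be the stabilizing Riccati solution for the weights $C_\star^\top C_\star$ and $I$. Define

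$$\Sigma=I+B_\star^\top P_\star B_\star,\qquad K=-\Sigma^{-1}B_\star^\top P_\star A_\star,\qquad A_K=A_\star+B_\star K,$$

and let $\Xi=\sum_{i\ge0}A_K^iB_\star\Sigma^{-1}B_\star^\top(A_K^\top)^i$.

**Corollary 3.1.** *Consider classes of $N$ causal policies with $|y^\pi_t|\le1$ for all $t$, and costs as in Assumption 1. The regret bounds of Theorem 2.1 hold with*

$$\mu(s)=\big\|P_\star^{1/2}A_K^{s-1}\Xi^{1/2}\big\|_{\rm op}\qquad(s\ge1).$$

*The upper bounds use bounded inputs, and the lower bound holds for all controllers.*

*Proof.* Use policy $1$ as a baseline. Let $\xi_1=0$, $\xi_{t+1}=A_\star\xi_t+B_\star(u_t-u^1_t)$, and $a_t=\Sigma^{1/2}(u_t-u_t^1-K\xi_t)$. Choosing $u_t$ is equivalent to choosing $a_t$. The Riccati equation gives

$$|y_t-y_t^1|^2=|a_t|^2+\xi_t^\top P_\star\xi_t-\xi_{t+1}^\top P_\star\xi_{t+1}.$$

Hence $y=y^1+\Theta a$ for a stable isometry $\Theta$. Past inputs of energy at most one reach the ellipsoid $\Xi^{1/2}\{|\xi|\le1\}$, and a state $\xi$ releases energy $\xi^\top P_\star\xi$. This gives the formula for $\mu$.

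By observability, $a_t$ is a fixed linear function of the last $n+1$ values of $y-y^1$. So the $a^\pi$ are uniformly bounded, and Assumption 1 holds for a scalar multiple $G$ of $\Theta$. Parts (b) and (c) follow.

The instances used for (a) have no disturbances and have open-loop policies, so we may use the zero baseline. On them, regret at most $T$ implies $\|P_{\le T}y\|_2=O(\sqrt T)$. This gives $|a_t|=O(\sqrt T)$, so the proof of (a) applies. ∎

### 3.2 Dynamic Stabilizing Controllers

For plants that no static gain stabilizes, Simchowitz (2020) learns an exogenous input to a nominal controller

$$s_{t+1}=A_0s_t+B_0o_t+F_0u^{\rm ex}_t,\qquad u_t=C_0s_t+D_0o_t+u^{\rm ex}_t .$$

Let $G$ be the closed-loop map from $u^{\rm ex}$ to $(o,u)$, and let $\kappa(G)=\min\{1,\inf_{\|f\|_2=1}\|Gf\|_2^2\}$. Under his standing assumptions, his Theorems 3.1b and 3.2b give $\mathrm{poly}(\log T)$ regret for known plants and $\widetilde O(\sqrt T)$ regret for unknown plants, provided $\kappa(G)>0$. He asks whether general stabilizing controllers admit these rates.

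They do, because $F_0$ can be changed without affecting the nominal loop. The right choice is the coprime factorization used in anti-windup design (Kothare et al., 1994).

**Proposition 3.2.** *Suppose the nominal closed-loop state matrix has spectral radius below one. Then there is an $F_0$, depending only on $(A_0,C_0)$, for which $G$ has a stable left inverse $Q$. In particular, $\kappa(G)\ge\min\{1,\|Q\|_1^{-2}\}$. If $G'$ is the map for any other choice of $F_0$, then $G'=G\,(QG')$.*

*Proof.* If $A_0s=\lambda s$ and $C_0s=0$ with $s\ne0$, then $(0,s)$ is a closed-loop eigenvector, so $|\lambda|<1$. Thus $(C_0,A_0)$ is detectable, and we may choose $F_0$ so that $A_0-F_0C_0$ is stable. Substitution gives

$$s_{t+1}=(A_0-F_0C_0)s_t+(B_0-F_0D_0)o_t+F_0u_t,\qquad u^{\rm ex}_t=u_t-C_0s_t-D_0o_t .$$

This defines a stable filter $Q$. It maps every plant trajectory from rest to the exogenous input that generates it. Hence $QG=I$ and $GQG'=G'$. ∎

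The last identity shows that no benchmark policy is lost. Each one is multiplied by the fixed stable filter $QG'$, so its geometric decay is preserved.

## 4 Proof of the Effective-Delay Upper Bounds (Theorem 2.1)

Both learners choose $a_t$ in the convex hull of the $a_t^\pi$ and play $u=W^{\rm R}a$. This gives the stated input bounds, and $y=v+\Theta a$.

For $1\le t\le T$ put $g_t=\nabla\ell_t(y_t)$ and $\delta^\pi_t=a_t-a^\pi_t$, and let both vanish at other times. Put $\lambda=\Theta^*g$. Strong convexity and the isometry property give

$$\sum_{t\le T}\big(\ell_t(y_t)-\ell_t(y_t^\pi)\big)\le\langle\lambda,\delta^\pi\rangle-\frac\alpha2\|\delta^\pi\|_2^2+\frac\alpha2\|P_{>T}\Theta\delta^\pi\|_2^2. \tag{4.1}$$

Since $\Theta^*\Theta=I$ also on bounded signals,

$$a^\pi-a^{\pi'}=\Theta^*(y^\pi-y^{\pi'}). \tag{4.2}$$

### 4.1 Analysis of Algorithm 1

By (4.2), $|\delta_t^\pi|\le2\|\Theta\|_1\le\rho$. Therefore $|y_t|\le3\|\Theta\|_1^2$, $|g_t|\le\bar L$, and $|\lambda_t^j|\le b_j$.

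Fix a level $j$. The subgradient satisfies $|m^j_t|\le b_j$ and $(m^j_t)^\top(a_t-\bar a^j_t)=b_j|a_t-\bar a_t^j|$. Hence $(\lambda^j_t-m^j_t)^\top(a_t-\bar a^j_t)\le0$, and no update increases the total weight.

Also $|X^\pi_I|\le2\beta_j\min\{\|P_I\delta^\pi\|_2,\sqrt2\rho\}$, so each multiplier lies in $[\frac12,\frac32]$. Applying $\log(1+x)\ge x-x^2$ to both weight vectors gives

$$\sum_IX^\pi_I\le12\beta_j\rho\log N+\frac{2\beta_j}{3\rho}\|\delta^\pi\|_2^2.$$

If $\pi$ falls asleep in $I$, then $\|P_I\delta^\pi\|_2>\rho$. The rounds omitted from $X^\pi_I$ then contribute at most $2\beta_j\|P_I\delta^\pi\|_2\le2\beta_j\|P_I\delta^\pi\|^2_2/\rho$. Thus

$$\langle\lambda^j-m^j,\delta^\pi\rangle\le12\beta_j\rho\log N+3\beta_j\|\delta^\pi\|_2^2/\rho.$$

Sum over $j$. The terms $m^j$ cancel, and the quadratic terms total at most $\frac\alpha2\|\delta^\pi\|_2^2$.

Let $M=\sum_i\sqrt{i+1}\,\|\Theta_i\|_{\rm op}$. Then $\beta\le\sqrt2\bar LM$ and $\|P_{>T}\Theta\delta^\pi\|_2\le2M\|\Theta\|_1$. So (4.1) yields

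$$\mathrm{Reg}_T\lesssim\frac{L^2}{\alpha}\|\Theta\|_1^4M^2\log N.$$

Part (b) now follows from a weighted version of an argument of Boyd and Doyle (1987).

**Lemma 4.1.** *$\|\Theta\|_1\le2n+1$ and $M\lesssim(n+1)\sqrt\tau$.*

*Proof.* We first show that $\Gamma=P_{\ge1}\Theta P_{\le0}$ has rank at most $n$. Given a finitely supported $x$ on $t\le0$, put $u=P_{\le0}W^{\rm R}x$. Then $P_{\ge1}Gu=\Gamma x+\Theta P_{\ge1}Wu$, and $\Gamma x$ is orthogonal to $\Theta P_{\ge1}\ell_2$. The range of $\Gamma$ therefore lies in a fixed projection of the range of $P_{\ge1}GP_{\le0}$, which has dimension $n$.

As a block matrix, $\Gamma=(\Theta_{t+s-1})_{t,s\ge1}$. The norms of the blocks on any one diagonal sum to at most the trace norm, which is at most $n$. Two adjacent diagonals contain every $\Theta_i$ with $i\ge1$. This proves the first claim.

Apply the same argument to $\widetilde\Gamma=((ts)^{1/4}\Theta_{t+s-1})$ to get $M\lesssim1+n\|\widetilde\Gamma\|_{\rm op}$. The submatrix with $t\in[2^i,2^{i+1})$ and $s\in[2^l,2^{l+1})$ has norm at most

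$$2^{(i+l+2)/4}\mu(2^i+2^l-1)\le\sqrt{2\tau}\,2^{-|i-l|/4}.$$

Schur's test gives $\|\widetilde\Gamma\|_{\rm op}\lesssim\sqrt\tau$. ∎

### 4.2 Two Probabilistic Tools

**Lemma 4.2.** *Consider learners that make causal choices from fixed compact convex sets, with inputs affine in those choices. Suppose that, for every finitely supported prior on instances, one of them has expected regret at most $R$. Then one of them has regret at most $R$ on every instance.*

*Proof.* The learners form a product of compact convex sets indexed by histories, and this product is compact. Regret on a fixed instance is convex and continuous on it. The minimax theorem proves the claim for each finite set of instances. The finite intersection property extends it to all instances. ∎

We repeatedly use the following consequence of Jensen's inequality:

$$\mathbb Ee^{Z^\pi}\le1\ \text{ for all }\pi\quad\Longrightarrow\quad\mathbb E\max_\pi Z^\pi\le\log N. \tag{4.3}$$

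**Lemma 4.3.** *Let $(\mathcal F_b)$ be a filtration on a finite probability space, with conditional expectations $\mathbb E_b$. Partition the indices $b$ into consecutive intervals $I$. Suppose that*

- *$|r^\pi_b|\le\sigma_bd^\pi_b$ and $\sum_{b\in I}\sigma_b^2\le1$;*
- *$d_b^\pi\in[0,1]$ is $\mathcal F_{b+1}$-measurable;*
- *for $b$ in the $c$-th interval, $r^\pi_b$ and $\sigma_b$ are known at the start of interval $c+4$.*

*Then $\mathbb E\max_\pi\sum_b\big(r_b^\pi-\mathbb E_br_b^\pi-14(d_b^\pi)^2\big)\le82\log N$.*

*Proof.* Omit $\pi$, and put $V_I=\sum_{b\in I}d_b^2$. For $b\in I$, set $\tilde r_b=r_b$ if $V_I\le1$ and $\tilde r_b=-\sigma_b^2$ otherwise. Then

$$Z_I:=\sum_{b\in I}|\tilde r_b|\le\min\{1,\sqrt{V_I}\},\qquad r_b\ge\tilde r_b-d_b^2,\qquad\sum_{b\in I}(r_b-\tilde r_b)\le2V_I.$$

With $S_I=\sum_{b\in I}(\tilde r_b-\mathbb E_b\tilde r_b)$, the sum in the lemma is at most

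$$\sum_I(S_I-10Z_I^2)+\sum_b(\mathbb E_bd_b^2-2d_b^2).$$

Condition on the start of $I$. The dual Doob inequality (Garsia, 1973) states that $\|\sum_b\mathbb E_bY_b\|_{L^l}\le l\|\sum_bY_b\|_{L^l}$ for arbitrary $Y_b\ge0$ and $l\ge1$. It gives $\mathbb E|S_I|^l\le(l+1)^l\,\mathbb EZ_I^2$ for $l\ge2$.

Since $\mathbb ES_I=0$, the exponential series yields $\mathbb Ee^{S_I/10}\le1+\frac12\mathbb EZ_I^2$. Also $\mathbb Ee^{-Z_I^2}\le1-\frac12\mathbb EZ_I^2$. By the AM–GM inequality, $\mathbb Ee^{(S_I-10Z_I^2)/20}\le1$.

Multiply these bounds along each residue class of intervals modulo four and apply (4.3). The first sum contributes at most $80\log N$. The second contributes at most $2\log N$, because $\mathbb E_be^{-d_b^2}\le e^{-\mathbb E_bd_b^2/2}$. ∎

### 4.3 The Dimension-Free Bound

Divide time into blocks $b=0,1,\dots$ of length $h=\lceil\tau\rceil$. At the start of each block, the learner chooses a mixture of the $a^\pi$ and follows it throughout the block.

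By Lemma 4.2 we may fix a finitely supported prior and take the best such learner. Let $\mathcal F_b$ contain the data before block $b$. Moving the mixture toward $\pi$ on an atom of $\mathcal F_b$ cannot reduce the expected cost. Hence

$$\mathbb E_b\langle\lambda,P_b\delta^\pi\rangle\le0. \tag{4.4}$$

**Decomposition by scale.** At level $-1$, pair each block $I=\{b\}$ with $O(I)=\{b,b+1\}$. At level $j\ge0$, pair the sets of blocks

$$I=[c2^j,(c+1)2^j),\qquad O(I)=[(c+2)2^j,(2\lfloor c/2\rfloor+4)2^j),\qquad c\ge0.$$

For each $b$, the sets $O(I)$ with $I\ni b$ partition $[b,\infty)$. Thus $\Theta=\sum_IP_{O(I)}\Theta P_I$ on signals supported in $t\ge1$, where the sum runs over all levels.

Put $\gamma_{-1}=1$, $\gamma_j=2^{j/2}\mu(2^jh)$ and $J_0=\sum_j\gamma_j$. Each $\gamma_j$ is at most $1$. The terms with $2^{j/2}\ge t_{\rm mix}/h$ are at most $2^{j/2}\exp(1-2^{j/2})$. Hence $J_0\lesssim J$.

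Let $\|f\|_\diamond=\sup_b\|P_bf\|_2$. At level $j$,

$$\|P_{O(I)}\Theta P_If\|_2\le\gamma_j\|f\|_\diamond,\qquad\|P_I\Theta^*P_{O(I)}f\|_2\le\sqrt2\gamma_j\|f\|_\diamond.$$

A block belongs to one $I$ and at most two $O(I)$ per level. So $\Theta$ and $\Theta^*$ have norm at most $2J_0$ for $\|\cdot\|_\diamond$. By (4.2) and Assumption 1,

$$\|\delta^\pi\|_\diamond\le4J_0\sqrt h,\qquad\|g\|_\diamond\le10LJ_0^2\sqrt h.$$

At most four pairs per level straddle time $T$, so $\|P_{>T}\Theta\delta^\pi\|_2\le16J_0^2\sqrt h$.

**Concluding the bound.** For this subsection, define

$$\lambda^j=\sum_{I\text{ of level }j}P_I\Theta^*P_{O(I)}g,\qquad\beta_j=15LJ_0^2\sqrt h\,\gamma_j,\qquad\beta=\sum_j\beta_j,\qquad\rho=28\beta/\alpha.$$

At each level with $\beta_j>0$, Lemma 4.3 applies to

$$r^\pi_b=\frac{\langle\lambda^j,P_b\delta^\pi\rangle}{\beta_j\rho},\qquad\sigma_b=\frac{\|P_b\lambda^j\|_2}{\beta_j},\qquad d^\pi_b=\frac{\|P_b\delta^\pi\|_2}{\rho}.$$

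Multiply by $\beta_j\rho$, sum over the levels, and use (4.4). This gives

$$\mathbb E\max_\pi\Big(\langle\lambda,\delta^\pi\rangle-\frac\alpha2\|\delta^\pi\|_2^2\Big)\le82\beta\rho\log N\lesssim\frac{L^2}{\alpha}J_0^6h\log N.$$

Together with (4.1), this proves (c). ∎

### 4.4 Proof of Proposition 2.2

Here $\Theta$ is square, so it is unitary on $\ell_2(\mathbb Z)$. Let $x$ be supported on $t\le0$, let $y=\Theta x$, and let $s\ge1$. Then $x'=\Theta^*P_{\ge s}y$ is supported on $t<s$, and $\Theta x'=P_{\ge s}y$. Hence $\mu(s+s')\le\mu(s)\mu(s')$. For $s_0=\lceil e^2\tau\rceil$ we have $\mu(s_0)\le1/e$. Thus $t_{\rm mix}\le s_0$ and $J\lesssim1$.

For any finitely supported $x$ and $y=\Theta x$, isometry and Parseval's identity give

$$\sum_{s\in\mathbb Z}\|P_{\ge s}\Theta P_{<s}x\|_2^2=\sum_tt\,(|y_t|^2-|x_t|^2)=\int_{|z|=1}x(z)^{\mathsf H}\,z\Theta(z)^{\mathsf H}\Theta'(z)\,x(z)\,\frac{|dz|}{2\pi}.$$

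This form is nonnegative, and its supremum over $\|x\|_2=1$ is $D=\max_{|z|=1}\|\Theta'(z)\|_{\rm op}$. Taking $x$ supported on $t\le0$ gives $s\mu(s)^2\le D$, so $\tau\le1+D$. Conversely,

$$\|P_{\ge s}\Theta P_{<s}x\|_2\le\sum_{l\ge0}e^{-l}\|P_{[s-(l+1)s_0,\,s-ls_0)}x\|_2.$$

Squaring and summing over $s$ gives $D\lesssim s_0\lesssim\tau$. ∎

## 5 Regret with Bounded Inputs (Theorem 2.3)

In this section, hidden constants may depend on $G,L,\alpha,\varepsilon$. All signals are restricted to $t\ge1$.

### 5.1 Isolating the Zeros

**Lemma 5.1.** *There is a finite decomposition $I=\sum_\iota V_\iota U_\iota$ into polynomial columns $V_\iota$ and stable rows $U_\iota$, with complex coefficients, such that*

$$GV_\iota=e_\iota\Delta_\iota^{k_\iota},\qquad\Delta_\iota=1-z/\zeta_\iota,\qquad|\zeta_\iota|=1,\qquad k_\iota\in\mathcal K\cup\{0\}.$$

*Each $e_\iota$ is a polynomial column. Either $e_\iota=0$ and $k_\iota=0$, or $\|\Delta_\iota^{k_\iota}U_\iota f\|_2\lesssim\|Gf\|_2$ for all $f\in\ell_2$.*

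*Proof.* Let $V^i$ be the columns of $qF^{-1}$, $U^i$ the rows of $F/q$, and $E^i$ the columns of $E$. Then $\sum_iV^iU^i=I$. If the $i$-th column of $S$ vanishes, then $GV^i=0$. Otherwise $GV^i=E^iS_{ii}$, and $S_{ii}U^i$ is a row of $E^{-1}G$. In that case $\|S_{ii}U^if\|_2\lesssim\|Gf\|_2$.

If $S_{ii}$ has no unit-circle root, keep the term $V^iU^i$ with $k=0$. Otherwise write $S_{ii}=\tilde S\prod_l\Delta_l^{k_l}$, with distinct roots $\zeta_l$ and with $\tilde S$ nonzero on the circle. The polynomials $Z_l=\prod_{l'\ne l}\Delta_{l'}^{k_{l'}}$ have no common root, so $\sum_lb_lZ_l=1$ for some polynomials $b_l$. Split $V^iU^i$ into the terms $V^i(b_lZ_lU^i)$. Each has the required properties, since $\Delta_l^{k_l}b_lZ_lU^i=(b_l/\tilde S)S_{ii}U^i$. ∎

**Lemma 5.2.** *Let $\Delta=1-z/\zeta$ with $|\zeta|=1$, let $k\ge1$, and let $H\ge1$. There are stable filters with $1=\Delta^kA_H+R_H$ such that, for $0\le j\le k$,*

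$$\|\Delta^jA_H\|_1\le C_kH^{k-j},\qquad\|\Delta^jR_H\|_1\le C_kH^{-j}.$$

*Proof.* The filter $f=1/(1+H\Delta)$ has $\|f\|_1=1$ and $H\Delta f=1-f$. Hence $\|\Delta f\|_1\le2/H$. Expand $1=(H\Delta f+f)^{2k-1}$. Collect the terms with at least $k$ factors $H\Delta f$ into $\Delta^kA_H$, and the others into $R_H$. Then $H^{-k}A_H$ and $R_H$ each equal $f^k$ times a filter of bounded norm. ∎

### 5.2 The Learner

Put $h=\lceil h_\star\rceil$. For a component with $k\ge2$, put $H=h^2(Bh)^{1/(k-1)}$. Here and below we omit the index $\iota$ where possible. For $1\le j<k$, let $w_j=h^{2(j-k)-1}$. The definition of $h_\star$ gives $T/\log N\le h^{2k}H$, and therefore

$$w_jH^{k-j}\le B,\qquad w_jTH^{-j}\le Th^{1-2k}/H\le h\log N. \tag{5.1}$$

Consider learners of the form

$$u=u^0+c_1\,\mathrm{Re}\sum_\iota\sum_{j=1}^{k-1}w_j\,V\Delta^jA_Hf^{\iota,j},\qquad|u^0_t|\le1+\tfrac\varepsilon2,\qquad|f_t^{\iota,j}|\le1.$$

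The real vector $u_t^0$ and the complex scalars $f^{\iota,j}_t$ are chosen in round $t$. For a small constant $c_1>0$, Lemma 5.2 and (5.1) give $|u_t|\le B$. Since $GV=e\Delta^k$ and $\|\Delta^kA_H\|_1\lesssim1$, we also have $|y_t|\lesssim1$, uniformly in $B$.

By Lemma 4.2, fix a finitely supported prior and take the best learner of this form. Let $\mathcal F_t$ be the information available when $u_t$ is chosen, and put $(\mathcal Ef)_t=\mathbb E[f_t\mid\mathcal F_t]$. The tower property gives $\mathcal E\Phi^*\mathcal E=\mathcal E\Phi^*$ for every stable filter $\Phi$.

Let $g_t=\nabla\ell_t(y_t)$ for $t\le T$ and $g_t=0$ afterwards, so that $|g_t|\lesssim1$. Define

$$m=\mathcal EG^*g,\qquad Q_{\iota,j}=\mathbb E\|\mathcal E(V\Delta^jA_H)^*m\|_1,\qquad Q=\sum_{\iota,j}w_jQ_{\iota,j}.$$

By first-order optimality, $u$ minimizes the linear functional $u'\mapsto\mathbb E\langle m,u'\rangle$ over our class. Thus

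$$\mathbb E\langle m,u\rangle=-(1+\tfrac\varepsilon2)\,\mathbb E\|m\|_1-c_1Q.$$

Let $\pi^\star$ be the best policy in hindsight, and write $u^\star=u^{\pi^\star}$. Define

$$\hat u=\mathcal Eu^\star,\qquad\delta^\pi=P_{\le T}(\hat u-u^\pi),\qquad X(\delta)=\langle G^*g-m,\delta\rangle,\qquad\mathcal D=\mathbb E\|P_{\le T}G(u-u^\star)\|_2^2.$$

Both $X(u)$ and $X(\hat u)$ have mean zero, and $|\langle m,u^\star\rangle|\le\|m\|_1$. Strong convexity now gives

$$\mathbb E\,\mathrm{Reg}_T\le\mathbb EX(\delta^{\pi^\star})-\frac\varepsilon2\mathbb E\|m\|_1-c_1Q-\frac\alpha2\mathcal D. \tag{5.2}$$

**Lemma 5.3.** *$\mathbb E\|G\delta^{\pi^\star}\|_2^2\lesssim\mathcal D+\log N$.*

*Proof.* Times after $T$ contribute $O(1)$. Since $(Gu)_t$ is $\mathcal F_t$-measurable, $\mathbb E\|P_{\le T}(\mathcal EGu^\star-Gu^\star)\|_2^2\le\mathcal D$.

Let $\nu_t$ be the law of $\pi^\star$ given $\mathcal F_t$. Then $|(G\hat u-\mathcal EGu^\star)_t|\le\sum_{i<t}\|G_i\|_{\rm op}\|\nu_t-\nu_{t-i}\|_1$. Since $\sum_ii\|G_i\|_{\rm op}<\infty$,

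$$\mathbb E\|P_{\le T}(G\hat u-\mathcal EGu^\star)\|_2^2\lesssim\mathbb E\sum_{t=2}^T\|\nu_t-\nu_{t-1}\|_1^2\le2\log N.$$

The last step uses Pinsker's inequality and the chain rule for mutual information. ∎

### 5.3 Bounding the Fluctuation

Suppose that, for some filtration and each fixed $\pi$, the variable $\xi^\pi_i$ has conditional mean zero at stage $i$ and is known at stage $i+s$. Suppose also that $|\theta\xi_i^\pi|\le\frac12$. Apply $e^{x-x^2}\le1+x$ and (4.3) to each residue class modulo $s$. This gives

$$\mathbb E\sum_i\xi_i^{\pi^\star}\le\frac{s\log N}{\theta}+\theta\,\mathbb E\sum_i(\xi_i^{\pi^\star})^2. \tag{5.3}$$

We split $X(\delta^\pi)$ into $O(1)$ such sums, each with $s\lesssim1$ and $|\xi_i^\pi|\lesssim h$.

Fix a component, and write $\delta=\delta^\pi$, $\psi=U\delta$ and $\eta=\Delta^k\psi$. For $0\le j\le k$, let $p^j=\mathcal E(e\Delta^j)^*g$. These scalar processes are bounded, vanish after $T$, and do not depend on $\pi$. Moreover $p^k=\mathcal EV^*m$, so $\mathbb E\|p^k\|_1\lesssim\mathbb E\|m\|_1$.

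The component's contribution to $X(\delta)$ is

$$X(V\psi)=\langle e^*g-p^0,\eta\rangle+\langle p^k-V^*m,\psi\rangle+Y(\psi),\qquad Y(\psi)=\langle p^0,\Delta^k\psi\rangle-\langle p^k,\psi\rangle.$$

If $k=0$, then $Y=0$. Otherwise split $\psi=\psi'+\psi''$, where $\psi'=A_h\eta$ and $\psi''=R_h\psi$. By Lemma 5.2,

$$\|\psi'\|_\infty\lesssim1,\qquad\|\Delta^j\psi'\|_2\lesssim h^{k-j}\|\eta\|_2,\qquad\|\Delta^j\psi''\|_\infty\lesssim h^{-j}. \tag{5.4}$$

**The first two terms.** Split them by rounds. Each summand is centered given $\mathcal F_t$. It is known $O(1)$ rounds later, because $e$ and $V$ are polynomials.

For the first term, Lemma 5.1 gives $\sum_t\xi_t^2\lesssim\|G\delta\|_2^2$. For the second, boundedness gives $\xi_t^2\lesssim|p^k_t|+|(V^*m)_t|$. The sum of these bounds has expectation $\lesssim\mathbb E\|m\|_1$.

**The term $Y(\psi')$.** Take a smooth $\phi$ supported in $[-1,1]$ whose integer translates sum to one. Put $\phi_i(t)=\phi(t/h-i)$ and

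$$\xi_i=Y(\phi_i\psi')=\langle(\Delta^*)^kp^0-p^k,\phi_i\psi'\rangle.$$

This variable is centered at time $(i-1)h$, is known by time $(i+1)h+k$, and is $O(h)$.

The signal $\Delta^k(\phi_i\psi')$ is supported on $O(h)$ rounds, and these supports have bounded overlap. By the discrete Leibniz rule, its value at $t$ is $\lesssim\sum_{j\le k}h^{j-k}|(\Delta^j\psi')_{t-k+j}|$. Cauchy–Schwarz and (5.4) give

$$\sum_i\langle p^0,\Delta^k(\phi_i\psi')\rangle^2\lesssim h\|\eta\|_2^2.$$

Each $\langle p^k,\phi_i\psi'\rangle$ is $O(h)$, and their absolute values sum to $O(\|p^k\|_1)$. Hence

$$\sum_i\xi_i^2\lesssim h\big(\|G\delta\|_2^2+\|p^k\|_1\big).$$

**The term $Y(\psi'')$.** Telescoping gives

$$Y(\psi'')=\sum_{j=1}^k\langle\Delta^*p^{j-1}-p^j,\ \Delta^{k-j}\psi''\rangle.$$

Split the $j$-th term by rounds. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Since $p^j_t=p^{j-1}_t-\zeta\,\mathbb E_tp^{j-1}_{t+1}$, the left factor is a martingale difference. Its conditional variance is

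$$\mathbb E_t|p^{j-1}_{t+1}|^2-|p^{j-1}_t-p^j_t|^2\le\mathbb E_t|p^{j-1}_{t+1}|^2-|p_t^{j-1}|^2+2|p_t^{j-1}||p^j_t|.$$

The first two terms on the right telescope in expectation, and $p^{j-1}_{T+1}=0$. So $\mathbb E\|\Delta^*p^{j-1}-p^j\|_2^2\lesssim\mathbb E\|p^j\|_1$. By (5.4),

$$\mathbb E\sum_t(\xi^{\pi^\star}_t)^2\lesssim h^{2(j-k)}\,\mathbb E\|p^j\|_1.$$

For $j=k$, this is $\lesssim\mathbb E\|m\|_1$. For $j<k$, Lemma 5.2 at scale $H$ gives

$$p^j=\mathcal E(\Delta^jA_H)^*p^k+\mathcal E(\Delta^jR_H)^*p^0,\qquad\text{so}\qquad\mathbb E\|p^j\|_1\lesssim Q_{\iota,j}+TH^{-j}.$$

### 5.4 Concluding the Bound

Apply (5.3) to each sum with $\theta=c_0/h$, where $c_0$ is a small constant. Lemma 5.3 and (5.1) give

$$\mathbb EX(\delta^{\pi^\star})\le\frac{C}{c_0}\,h\log N+Cc_0\big(\mathcal D+\mathbb E\|m\|_1+Q+h\log N\big),$$

with $C$ independent of $c_0$. For small enough $c_0$, the negative terms in (5.2) absorb $\mathcal D$, $\mathbb E\|m\|_1$ and $Q$. The expected regret is then $\lesssim h\log N$ under every prior. Lemma 4.2 completes the proof of the upper bound. ∎

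## 6 Lower Bounds

### 6.1 Repeating a Waveform with Random Signs

**Lemma 6.1.** *Let $g,d$ be real signals with $\|g\|_\infty,\|d\|_\infty,\|Gd\|_\infty\le1$. Suppose $g$ is supported in $[0,H]$, and $d$ and $Gd$ are supported in $[-H,H]$. Let $N_0=\lfloor\log_2N\rfloor$. For every integer $r\ge1$ with $(2H+1)rN_0\le T$,*

$$\mathcal R_T(N,B)\ge\frac{N_0}2\Big(L\sqrt{r/2}\,|\langle g,Gd\rangle|-\alpha r\|Gd\|_2^2-LBr\|P_{\ge1}G^*g\|_1\Big).$$

*Proof.* Put $t_i=(2H+1)i-H$ for $1\le i\le rN_0$. Divide these indices into $N_0$ groups of size $r$, and let $b(i)$ be the group of $i$. Draw independent uniform signs $s_i$. Set $v=0$ and

$$\ell_t(y)=\frac\alpha2|y|^2+\frac L2\sum_is_i\,g_{t-t_i}^\top y,\qquad u^\pi=\sum_i\pi_{b(i)}z^{t_i}d\quad\text{for }\pi\in\{\pm1\}^{N_0}.$$

The translates have disjoint supports, so Assumption 1 holds. Policy $\pi$ has cost

$$\frac\alpha2rN_0\|Gd\|_2^2+\frac L2\langle g,Gd\rangle\sum_i\pi_{b(i)}s_i.$$

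Khintchine's inequality $\mathbb E|s_1+\dots+s_r|\ge\sqrt{r/2}$ bounds the expected minimum over $\pi$.

The learner's cost is at least $\frac L2\sum_is_i\langle z^{t_i}G^*g,u\rangle$. Its inputs up to time $t_i$ are independent of $s_i$. Each term of the sum therefore has mean at least $-B\|P_{\ge1}G^*g\|_1$. ∎

Up to an additive constant, these costs are squared errors in tracking a random reference of known law. Both lower bounds are thus attained by stochastic instances, with regret measured in hindsight as above.

### 6.2 Proof of Theorem 2.1(a)

For real, finitely supported $x$ on $t\le0$, write $y=\Theta x$ and $y_+=P_{\ge0}y$. Define

$$\Lambda=\sup_{x:\,y_+\ne0}\frac{\|y_+\|_2^4}{\|y_+\|_\infty^2\,\|y\|_2^2}.$$

**The regret is at least of order $\frac{L^2}{\alpha}\Lambda\log N$.** Fix $x$ and put $\bar g=y_+/\|y_+\|_\infty$. For $t\ge1$ we have $(\Theta^*y_+)_t=(\Theta^*y)_t=x_t=0$. Hence $P_{\ge1}G^*\bar g=0$.

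Since $W$ has dense range and $1/q$ is stable, we can approximate $y$ in $\ell_2$ by $Gd^0$, where $d^0$ is $q$ applied to a finitely supported signal. Both $d^0$ and $Gd^0$ then have finite support. Put

$$d=\frac{L\langle\bar g,Gd^0\rangle}{2\alpha\sqrt{2r}\,\|Gd^0\|_2^2}\,d^0,$$

and fix $r$ so large that $\|d\|_\infty,\|Gd\|_\infty\le1$.

Apply Lemma 6.1 with $g=P_{\le H}\bar g$ and the largest permitted $H$, which is linear in $T$. The norm $\|P_{\ge1}G^*g\|_1\le\|G\|_1\|P_{>H}\bar g\|_1$ is exponentially small in $T$. Since $\log B_T=o(T)$, the last term of the lemma tends to zero. Thus

$$\liminf_{T\to\infty}\mathcal R_T(N,B_T)\ge\frac{N_0L^2}{16\alpha}\cdot\frac{\langle\bar g,Gd^0\rangle^2}{\|Gd^0\|_2^2}.$$

Letting $Gd^0\to y$ and optimizing over $x$ gives the lower bound $N_0L^2\Lambda/(16\alpha)$.

**The effective delay is at most $16\pi\Lambda$.** An impulse at time $0$ shows that $\Lambda\ge1$. For $s\ge1$, define the window

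$$\phi_i=\sqrt{\tfrac2{s+1}}\,\sin\tfrac{\pi(i-s+1)}{s+1}\qquad(s\le i\le2s-1),$$

with $\phi_i=0$ elsewhere. It has $\|\phi\|_2=1$ and $\|(1-z)\phi\|_2\le\pi/(s+1)$.

Take $x$ as above with $\|x\|_2=1$. For $\omega$ uniform on $[0,2\pi]$, put $y^\omega_t=\sqrt2\sum_i\phi_i\cos(\omega i)\,y_{t+i}$. This is again the response to a finitely supported input on $t\le0$. Therefore

$$\|y_+^\omega\|_2^2\le\sqrt\Lambda\,\|y^\omega_+\|_\infty\|y^\omega\|_2. \tag{6.1}$$

Orthogonality of the cosines gives $\mathbb E\|y^\omega\|_2^2=1$ and $\mathbb E\|y^\omega_+\|_2^2\ge\|P_{\ge2s-1}y\|_2^2$.

To bound the supremum norm, let $f_t=\sum_l\phi_{l-t}e^{\mathrm i\omega l}y_l$ for $t\ge0$. Then $|y^\omega_t|^2\le2|f_t|^2$, and

$$\mathbb E\sum_{t\ge0}|f_t|^2\le\mu(s)^2,\qquad\mathbb E\sum_{t\ge0}|f_t-f_{t+1}|^2\le\frac{\pi^2\mu(s)^2}{(s+1)^2}.$$

Telescoping gives $\sup_t|f_t|^2\le2(\sum_t|f_t|^2)^{1/2}(\sum_t|f_t-f_{t+1}|^2)^{1/2}$. Hence $\mathbb E\|y_+^\omega\|_\infty^2\le4\pi\mu(s)^2/(s+1)\le4\pi\tau/(s+1)^2$.

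Take expectations in (6.1), apply Cauchy–Schwarz, and optimize over $x$:

$$\mu(2s)^2\le\mu(2s-1)^2\le\frac{\sqrt{4\pi\Lambda\tau}}{s+1}.$$

It follows that $\tau\le\max\{1,2\sqrt{4\pi\Lambda\tau}\}$, and so $\tau\le16\pi\Lambda$. ∎

### 6.3 The Lower Bound in Theorem 2.3

Hidden constants may again depend on $G,L,\alpha$.

First choose $d$ with $d$ and $Gd$ finitely supported and $(Gd)_0\ne0$. Let $g$ be a unit impulse at time $0$ in the direction of $(Gd)_0$, so that $P_{\ge1}G^*g=0$. After scaling $d$ down, Lemma 6.1 with $r=1$ gives $\mathcal R_T(N,B)\gtrsim\log N$. We may therefore assume that $h_\star$ exceeds a large constant. It is then attained at some order $k\ge2$.

Let $\zeta$ be a unit-circle root of $S_{ii}$ of multiplicity $k$, and put $\Delta=1-z/\zeta$. Let $V$ be the $i$-th column of $qF^{-1}$, and let $w$ be the $i$-th row of $qE^{-1}$. The Smith form gives a polynomial column $e$ and a polynomial row $\tilde w$ with

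$$GV=e\Delta^k,\qquad wG=\Delta^k\tilde w,\qquad w(\zeta)e(\zeta)\ne0.$$

Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi^{(k-1)}(0)=1$. Fix a smooth $\varphi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For large $h$ and an integer $H\ge8h$, define

$$d=V\big[\zeta^{-t}\chi(t/h)\big],\qquad g=P_{\ge0}\,w^*\big[\zeta^{-t}\varphi(t/H)\big].$$

Both signals are bounded. On a signal modulated by $\zeta^{-t}$, the operators $\Delta$ and $\Delta^*$ take first differences of the envelope. Thus $Gd$ is supported in $[-2h,2h]$, and

$$(Gd)_t=h^{-k}\zeta^{-t}\chi^{(k)}(t/h)\,e(\zeta)+O(h^{-k-1}).$$

On $[0,2h]$ we have $g_t=\zeta^{-t}w(\zeta)^{\mathsf H}$. A Riemann sum gives

$$\sum_tg_t^{\mathsf H}(Gd)_t=-w(\zeta)e(\zeta)\,h^{1-k}+O(h^{-k}).$$

For $t\ge0$, the signal $G^*g$ equals $\tilde w^*(\Delta^*)^k[\zeta^{-t}\varphi(t/H)]$. This is $O(H^{-k})$ and vanishes after $H$.

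Since $G$ is real, we may replace each of $g$ and $d$ by a suitable real or imaginary part. After rescaling by constants, they satisfy the hypotheses of Lemma 6.1, with

$$|\langle g,Gd\rangle|\gtrsim h^{1-k},\qquad\|Gd\|_2^2\lesssim h^{1-2k},\qquad\|P_{\ge1}G^*g\|_1\lesssim H^{1-k}.$$

Apply the lemma to $g$ and $\epsilon d$ with $r=\lceil h^{2k}\rceil$. It gives

$$\mathcal R_T(N,B)\ge N_0\big(c_2\epsilon h-C_2\epsilon^2h-C_2Bh^{2k}H^{1-k}\big).$$

Choose $\epsilon$ to be a small constant, and then $H=\lceil C_3(Bh^{2k-1})^{1/(k-1)}\rceil$ with $C_3$ a large constant. The right side is $\gtrsim h\log N$. The number of rounds used is

$$(2H+1)rN_0\lesssim\big(Bh^{2k^2-1}\big)^{1/(k-1)}\log N.$$

This is at most $T$ when $h$ is a small constant multiple of $h_\star$. ∎

## 7 Conclusion

For a known linear system with strongly convex costs, two invariants govern the regret. The effective delay sets the price of learning when inputs are unrestricted in the sense of Theorem 2.1. The orders of the unit-circle zeros set the additional price of keeping the inputs bounded.

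**Future Work.** The learners in Theorem 2.1(c) and Theorem 2.3 come from minimax duality, and we do not have efficient versions of them. Algorithm 1 is explicit, but it enumerates the policies. Our lower bounds are worst-case over classes of $N$ policies, so particular classes may be easier. Theorem 2.3 needs a margin $B\ge1+\varepsilon$, and its upper bound makes no claim at $B=1$.

**Open Question.** For systems that are not right-invertible, the bounds in Theorem 2.1 differ by a factor $\min\{n+1,J\}^6$. Is there a computable refinement of $\tau$ that gives the minimax regret of every linear system up to a universal constant?

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh (2019a). Online control with adversarial disturbances. *ICML*.
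- N. Agarwal, E. Hazan, K. Singh (2019b). Logarithmic regret for online control. *NeurIPS*.
- K. Asgari (2026). Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.
- S. Boyd, J. Doyle (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- D. Foster, M. Simchowitz (2020). Logarithmic regret for adversarial online control. *ICML*.
- J. Freudenberg, D. Looze (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Transactions on Automatic Control*.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth (1997). Using and combining predictors that specialize. *STOC*.
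- A. Garsia (1973). *Martingale Inequalities*. Benjamin.
- M. Kothare, P. Campo, M. Morari, C. Nett (1994). A unified framework for the study of anti-windup designs. *Automatica*.
- R. Kumar, S. Dean, R. Kleinberg (2023). Online convex optimization with unbounded memory. *NeurIPS*.
- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- O. Sabag, G. Goel, S. Lale, B. Hassibi (2021). Regret-optimal LQR control. arXiv:2105.01244.
- M. Simchowitz (2020). Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*; arXiv:2006.05910.
- M. Simchowitz, K. Singh, E. Hazan (2020). Improper learning for non-stochastic control. *COLT*.
- Y. J. Sun, Z. Lu (2024). Tight rates for bandit control beyond quadratics. *NeurIPS*.
- M. Vidyasagar (1985). *Control System Synthesis: A Factorization Approach*. MIT Press.
- M. Weinberger, E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.
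- Y. Xu (2026). Online control via counterfactual tracking. arXiv:2607.13029.
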